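# Running Sketches in Series for Online Spectral Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online PCA algorithm of Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam adds arriving columns, with random signs, into a running sum, and uses the span of the sums it produces. We ask how many running sums are needed to preserve the whole spectrum of the input, if each column must be added irrevocably to one of them. In dimension $d$, hashing needs $\Theta(d^2)$ sums for constant accuracy, while online sampling pays for the logarithm of the condition number.**

**We show that $O(d(\log^* d)^2/\epsilon^2)$ sums give a $(1\pm\epsilon)$ spectral approximation, whatever the length and conditioning of the input. This is optimal up to the iterated logarithm: for $\epsilon\ge\sqrt{\ln d/d}$, even an offline algorithm needs $\Omega(d/\epsilon^2)$ sums. The bound holds with $k$ in place of $d$ for preserving rank-$k$ projection costs. It also gives online least squares regression from $O(d(\log^* d)^2+d/\epsilon)$ pooled labels.**

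***Keywords*—online algorithms; subspace embeddings; low rank approximation; CountSketch**

## I. Introduction

Adding columns together is one of the simplest ways to shrink a data matrix. Bhaskara et al. [3] use it for online PCA. Their algorithm cuts the input into phases and represents each phase by a *running sketch*, the sum of its columns with random signs. A finished sketch is never modified, and only the span of the sketches is used. For rank $k$ and target error $\xi$, there are $O(k\log(\|A\|_F^2/\xi))$ phases.

Running sketches carry more information than their span. If they form the columns of $W$, then $\mathbb E[WW^T]=AA^T$. Suppose that the algorithm may return to an old sketch. How many sketches does it then need for $WW^T$ to be close to $AA^T$ in every direction?

*Online model.* The input is fixed in advance but unknown to the algorithm. We write $A^{(k)}$ for a best rank-$k$ approximation of $A$.

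**Definition I.1** (Online signed summation). *The columns $a_1,\dots,a_n$ of $A\in\mathbb R^{d\times n}$ are revealed in order. The algorithm has a fixed number of accumulators in $\mathbb R^d$, initially zero. At step $t$ it must add $a_t$ or $-a_t$ to one of them. The final accumulators form a matrix $W=AS$, where each row of $S$ has a single nonzero entry, equal to $\pm1$. We call $W$ an $(\epsilon,k)$-approximation if*

$$-\epsilon(AA^T+\lambda I)\preceq WW^T-AA^T\preceq\epsilon(AA^T+\lambda I),\qquad \lambda=\frac{\|A-A^{(k)}\|_F^2}{k}.\tag{1}$$

When $k\ge\operatorname{rank}A$, we have $\lambda=0$, and (1) says that $S^T$ is a subspace embedding for the row space of $A$.

*Online vs. streaming.* A streaming algorithm could simply store $AA^T$. Here the task is to commit to the map $S$, one row at a time. This matters when $S$ is also applied to data that the algorithm never sees. For example, specimens with known features may have to be pooled on arrival, with one response measured per pool at the end.

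*Prior work.* Take $k=d$. Choosing accumulators and signs uniformly at random gives CountSketch [9]. For this rule $O(d^2/\epsilon^2)$ accumulators suffice [12], [19], [20], and every data-oblivious rule needs $\Omega(d^2)$ [21]. The other known way to commit online is to sample and reweight columns. This takes $O(d/\epsilon^2)$ columns times the logarithm of a condition number, and the logarithm is necessary for sampling [14]. See [7], [15] for later developments. To our knowledge, no bound below $d^2$ that is independent of the input was known.

### A. Our contributions

*1) Online spectral approximation:* Let $\log^*$ denote the iterated logarithm, taken to be at least $1$.

**Theorem I.2.** *Let $k\ge1$ and $\epsilon,\delta\in(0,1)$, and put $q=2k+8\ln^3(1/\delta)$. There is an online signed summation algorithm with*

$$O\!\left(\frac{q\,(\log^*q)^2}{\epsilon^2}\right)$$

*accumulators that, for every $A$, produces an $(\epsilon,k)$-approximation with probability at least $1-\delta$.*

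The algorithm needs no estimate of $n$, of $\|A\|_F$ or of the optimal error. Its signs are uniformly random, and it chooses each accumulator before seeing the column to be added. Besides the accumulators, it stores $O(\log^*q)$ matrices of size $d\times d$. Each step uses $O(\log^*q)$ matrix products and singular value decompositions.

*2) Low rank approximation and regression:* The theorem has the following consequences.

**Corollary I.3.** *If $W$ satisfies (1), there is a number $c$ such that every orthogonal projection $P$ of rank at most $k$ satisfies*

$$\Big|\,\|(I-P)W\|_F^2+c-\|(I-P)A\|_F^2\,\Big|\le12\epsilon\,\|(I-P)A\|_F^2.$$

Thus PCA on $O(k(\log^*k)^2/\epsilon^2)$ running sums gives a $(1+\epsilon)$-optimal subspace of dimension $k$, with constant probability.

**Corollary I.4.** *With $O(d(\log^*d)^2+d/\epsilon)$ accumulators, the following holds for every $A$ and every unseen $b\in\mathbb R^n$. With probability at least $9/10$, any minimizer $\hat x$ of $\|W^Tx-S^Tb\|$ satisfies*

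$$\|A^T\hat x-b\|^2\le(1+\epsilon)\min_x\|A^Tx-b\|^2.$$

Keeping the positive and negative members of each accumulator in separate pools doubles the count. Only plain sums of labels then need to be measured.

*3) A lower bound:*

**Theorem I.5.** *For all sufficiently large $d$ and all $\sqrt{\ln d/d}\le\epsilon<1$, some matrix with $d$ rows requires $\Omega(d/\epsilon^2)$ accumulators for an $(\epsilon,d)$-approximation, even offline.*

We do not know whether the factor $(\log^*q)^2$ in Theorem I.2 can be removed. We have not optimized the constants, which are large.

### B. Related work

The closest results concern hashing with advance knowledge of the data. Bourgain, Dirksen and Nelson [5] show that a near-linear number of buckets suffices when all leverage scores are small. Li et al. [17] give private buckets to the vectors of large leverage, which an oracle identifies beforehand. In our setting every column may have leverage close to $1$ when it arrives, and its accumulator cannot be emptied later.

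The rate $d/\epsilon^2$ is attained by offline weighted selection [4], and by oblivious embeddings that send each vector to several buckets [11]. Online active regression [10] queries individual labels, and its bounds depend on the condition number. Guarantee (1) and its connection to projection costs come from Cohen, Musco and Musco [13].

### C. Overview of techniques

Adding $s\,a$ to an accumulator $w$ changes $WW^T$ by $aa^T+s(aw^T+wa^T)$. We must therefore control the martingale $N=\sum_t s_ta_tw_t^T$, where $w_t$ is the content of the chosen accumulator before step $t$. The error is measured relative to the final covariance, which the algorithm does not know.

Choosing a short accumulator controls most directions. A few directions are unlucky, however, and this rule loses a factor $\log d/\log\log d$ (Section V).

*One stage.* We impose a hard cap on the norm of $N$. Call a singular direction *saturated* if it is close to the cap. The component of $w$ orthogonal to the saturated directions can be absorbed without exceeding the cap. Treating heavy directions of the error separately is an idea from the online PCA algorithms of [6], [16]. In our setting the cap remains valid as the covariance grows, so it also holds in the unknown final geometry.

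*Stages in series.* The component of $w$ in the saturated directions is a residual, which we pass to a second stage with its own cap. This follows the series composition in [3], although our stages serve only to choose the accumulator. If few directions are saturated, most accumulators have a short residual, and we choose among those.

Our key lemma shows that a stage whose inputs are $h$ times shorter than the cap saturates roughly an $e^{-\Omega(h)}$ fraction of the directions. The residuals therefore shrink at a tower rate and vanish after $O(\log^*q)$ stages. This part of the argument resembles layered induction for balanced allocations [2].

## II. Notation and preliminaries

We use $\|\cdot\|$ for the Euclidean and operator norms. Inverses of singular matrices are pseudoinverses. Let $A_t$ consist of the first $t$ columns, and define

$$B_t=A_tA_t^T+\lambda_tI,\qquad\lambda_t=\|A_t-A_t^{(k)}\|_F^2/k,\qquad B_0=0.$$

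Since $\lambda_t$ is nondecreasing, $B_t\succeq B_{t-1}+a_ta_t^T$.

To *whiten at time $t$* is to replace a vector $x$ by $\tilde x=B_t^{-1/2}x$, and a $d\times d$ error matrix $N$ by $\tilde N=B_t^{-1/2}NB_t^{-1/2}$. Matrices of accumulators are whitened column by column. All vectors that we whiten, and the rows and columns of all error matrices, lie in the range of $B_t$.

**Observation 1.**

1. *Whitened at time $t$, the columns satisfy $\sum_{\tau\le t}\tilde a_\tau\tilde a_\tau^T\preceq I$ and $\sum_{\tau\le t}\|\tilde a_\tau\|^2\le2k$.*
2. *Whitening at a later time $t'$ replaces $\tilde x$ by $J\tilde x$ and $\tilde N$ by $J\tilde NJ^T$, where $J$ is deterministic and $\|J\|\le1$.*

*Proof:* In part 1, the trace is $\sum_i\sigma_i^2/(\sigma_i^2+\lambda_t)$, summed over the nonzero singular values of $A_t$. The first $k$ terms contribute at most $k$, and so do the remaining terms. In part 2, take $J=B_{t'}^{-1/2}B_t^{1/2}$. ∎

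For $z\in(0,1)$ and symmetric $Y$, define

$$\Phi(Y)=\det\big((1-z)I+ze^Y\big).$$

This potential is monotone in the semidefinite order, and $\Phi(0)=1$ in every dimension. We prove the following two rules in Section VI.

**Lemma II.1.** *Let $Y$ be a fixed symmetric matrix.*

1. *For fixed vectors $y,v$ and a uniform sign $s$,*
$$\mathbb E\,\Phi\big(Y+s(yv^T+vy^T)\big)\le\Phi\big(Y+\|y\|^2vv^T+\|v\|^2yy^T\big).$$
2. *For a random vector $v$ with $\|v\|\le1$,*
$$\mathbb E\,\Phi(Y+vv^T)\le\Phi(Y+2\,\mathbb E\,vv^T).$$

### A. Key saturation lemma

Consider a process that at step $t$ draws a vector $v_t$, and then a fresh uniform sign $s_t$. Let $\mathbb E_t$ denote expectation given all earlier steps.

**Lemma II.2.** *Let $h\ge8$ and $0<\ell\le q$. Let $a_1,\dots,a_n$ be fixed vectors with $\sum a_ta_t^T\preceq I$ and $\sum\|a_t\|^2\le q$. Put $N_t=\sum_{\tau\le t}s_\tau a_\tau v_\tau^T$, and suppose that, for all $t$ and all outcomes,*

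$$\|v_t\|\le\frac1h,\qquad\mathbb E_t[v_tv_t^T]\preceq\frac{I}{32q},\qquad\|N_t\|\le1.$$

*Then, with probability at least $1-2e^{-\ell}$, the number of singular values of $N_n$ above $1/\sqrt2$ is at most*

$$q\,e^{-h/32}+\frac{32\ell}{h}.$$

*Remark.* The threshold $1/\sqrt2$ is only a constant multiple of the standard deviation allowed by the hypotheses. Matrix Freedman [22] gives no decay in $h$ at this threshold. We obtain the decay by normalizing $N_t$ as in the analysis of online least squares [1].

*Proof:* Let $V_t=I+\sum_{\tau\le t}a_\tau a_\tau^T$ and $M_t=N_t^TV_t^{-1}N_t$. Define

$$\alpha_t=a_t^TV_{t-1}^{-1}a_t,\qquad y_t=\frac{N_{t-1}^TV_{t-1}^{-1}a_t}{1+\alpha_t}.$$

The vector $y_t$ is determined before step $t$, and $\|y_t\|\le1$. The Sherman–Morrison formula gives

$$
\begin{aligned}
M_t-M_{t-1}&=\frac{\alpha_t}{1+\alpha_t}v_tv_t^T+s_t(y_tv_t^T+v_ty_t^T)-(1+\alpha_t)y_ty_t^T\\
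&\preceq\|a_t\|^2v_tv_t^T+s_t(y_tv_t^T+v_ty_t^T)-y_ty_t^T.
\end{aligned}\tag{2}
$$

We first bound $Q=\sum_t\|y_t\|^2$. Summing the traces in (2) and using $M_n\succeq0$, we get

$$Q\le q/h^2+2\sum_ts_t\langle y_t,v_t\rangle.$$

Since $\cosh x\le e^{x^2/2}$, for every $\mu>0$ we have

$$\mathbb E\exp\Big(\mu\sum_ts_t\langle y_t,v_t\rangle-\frac{\mu^2Q}{2h^2}\Big)\le1.$$

Take $\mu=h^2/2$. With probability at least $1-e^{-\ell}$, Markov's inequality gives $\sum_ts_t\langle y_t,v_t\rangle\le Q/4+2\ell/h^2$. On this event,

$$Q\le10q/h^2.\tag{3}$$

Next, put

$$\theta=h/2,\qquad c_t=\theta\|a_t\|^2+\theta^2\|y_t\|^2,\qquad D_t=2\sum_{\tau\le t}c_\tau\mathbb E_\tau[v_\tau v_\tau^T],$$

and let $Y_t=\theta M_t-D_t$. We claim that $\Phi(Y_t)$ is a supermartingale.

Apply (2), and average over $s_t$ using part 1 of Lemma II.1 with the vectors $\theta y_t$ and $v_t$. The resulting coefficient of $y_ty_t^T$ is $\theta^2\|v_t\|^2-\theta\le0$. Hence

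$$\mathbb E_t\Phi(Y_t)\le\mathbb E_t\Phi\big(Y_{t-1}+c_tv_tv_t^T-2c_t\mathbb E_t[v_tv_t^T]\big).$$

We have $c_t\|v_t\|^2\le\frac1{2h}+\frac14\le1$, so part 2 bounds the right side by $\Phi(Y_{t-1})$. This proves the claim.

Fix $z=e^{-h/32}$. With probability at least $1-2e^{-\ell}$, both (3) and $\ln\Phi(Y_n)\le\ell$ hold. Assume that they do. Then $\sum_tc_t\le hq/2+5q/2\le hq$, and so

$$\|D_n\|\le h/16,\qquad\operatorname{tr}D_n\le2q/h.$$

Suppose that $N_n$ has $r$ singular values above $1/\sqrt2$. Since $V_n\preceq2I$, the matrix $\theta M_n$ has at least $r$ eigenvalues above $h/8$. Thus $Y_n$ has at least $r$ eigenvalues above $h/16$. Also $Y_n\succeq-D_n$, so its negative eigenvalues sum to at least $-2q/h$.

For every real $x$, the quantity $\ln(1-z+ze^x)$ is at least $x-h/32$. By concavity of the logarithm it is also at least $zx$. Use the first bound on the $r$ largest eigenvalues and the second on the others:

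$$\ell\ge\ln\Phi(Y_n)\ge\frac{rh}{32}-\frac{2zq}{h}.$$

Therefore $r\le32\ell/h+64zq/h^2$, and $h\ge8$ completes the proof. ∎

## III. Online spectral approximation

### A. Outline and description of the algorithm

Let $q$ be as in Theorem I.2, and put $\ell=q^{1/3}$. Define

$$g_1=1024,\qquad g_{i+1}=e^{g_i/128},\qquad h_i=\min\{g_i,128\ell\}.$$

The number of stages $p$ is the first index with $g_p\ge128\ell$. The sequence satisfies $g_{i+1}\ge2g_i$ and grows as a tower, so $p=O(\log^*q)$. Set

$$u=\frac{\epsilon}{4p},\qquad K=2^{23},$$

and let $m$ be any integer with $m\ge Kq/u^2$.

The algorithm uses $m$ *main* accumulators $w_1,\dots,w_m$ and $m$ *reserve* accumulators. Stage $i$ keeps an error matrix $N^{(i)}$, whose whitened norm will never exceed $u$.

---

**Algorithm 1** Running sketches in series

Initialize all accumulators and $N^{(1)},\dots,N^{(p)}$ to zero. At step $t$, whiten at time $t-1$ and do the following.

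1. For each stage $i$, let $\Pi_i$ project onto the right singular vectors of $\tilde N^{(i)}$ with singular value above $u/\sqrt2$.
2. For each main accumulator $j$, form the residuals $r_{j,1}=\tilde w_j$ and $r_{j,i+1}=\Pi_ir_{j,i}$ for $i\le p$.
3. Call $j$ *admissible* if $\|r_{j,i}\|\le u/h_i$ for all $i\le p$, and $r_{j,p+1}=0$.
4. If at least $m/2$ indices are admissible, the step is *regular*. Choose an admissible $j$ and a sign $s_t$, independently and uniformly. Put $v^{(i)}=B_{t-1}^{1/2}(r_{j,i}-r_{j,i+1})$, and update
$$N^{(i)}\leftarrow N^{(i)}+s_ta_t(v^{(i)})^T\quad(i\le p),\qquad w_j\leftarrow w_j+s_ta_t.$$
5. Otherwise the step is *exceptional*. Add $a_t$, with a uniform sign $s_t$, to a uniformly random reserve accumulator. Take all $v^{(i)}$ to be zero.

---

The reserve keeps exceptional steps from affecting the main accumulators. This lets us bound the probability that a given step is exceptional without a union bound over earlier steps.

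### B. Analysis

We begin with a statement that holds for every outcome of the random choices.

**Lemma III.1.** *After step $t$, whitened at time $t$, we have $\|\tilde N^{(i)}\|\le u$ for all $i$, and $\sum_j\tilde w_j\tilde w_j^T\preceq2I$.*

*Proof:* We prove the first bound by induction. An exceptional step preserves it by Observation 1.

Consider a regular step and a stage $i$. Let $N$ be its matrix before the step, let $v=v^{(i)}$, and whiten both at time $t-1$. The vector $\tilde v=(I-\Pi_i)r_{j,i}$ has squared norm at most $u^2/2$. It lies in an invariant subspace of $\tilde N^T\tilde N$ on which all eigenvalues are at most $u^2/2$. Hence $\tilde N^T\tilde N+\tilde v\tilde v^T\preceq u^2I$.

The updated matrix, whitened at time $t$, equals

$$\Big(B_t^{-1/2}\begin{bmatrix}B_{t-1}^{1/2}&a_t\end{bmatrix}\Big)\begin{bmatrix}\tilde N\\ s_t\tilde v^T\end{bmatrix}\Big(B_{t-1}^{1/2}B_t^{-1/2}\Big).$$

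The middle factor has norm at most $u$. The outer factors have norm at most $1$, because $B_t\succeq B_{t-1}+a_ta_t^T$. This completes the induction.

At a regular step, the vectors $v^{(i)}$ sum to the old content of the chosen accumulator. Consequently,

$$\sum_jw_jw_j^T=\sum_{\tau\le t\text{ regular}}a_\tau a_\tau^T+\sum_{i=1}^p\big(N^{(i)}+(N^{(i)})^T\big).\tag{4}$$

After whitening, the right side has norm at most $1+2pu\le2$. ∎

**Lemma III.2.** *Each step is exceptional with probability at most $3pe^{-\ell}$.*

*Proof:* Consider step $t+1$, and whiten everything at time $t$. This is a deterministic change of coordinates, since the input is fixed.

We check the hypotheses of Lemma II.2 for stage $i$. At a regular step $\tau\le t$, in the coordinates used at that step, the stage receives $T\tilde w_j$. Here

$$T=(I-\Pi_i)\Pi_{i-1}\cdots\Pi_1$$

is a contraction determined by the past. The vector received has norm at most $u/h_i$. Since $j$ is uniform on at least $m/2$ indices, Lemma III.1 bounds its conditional second moment matrix by $(4/m)I$. At exceptional steps the stage receives zero.

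By Observation 1, these bounds and the cap $u$ persist when we whiten at time $t$. Divide the vectors received by $u$, and note that $4/(mu^2)\le1/(32q)$. Lemma II.2 now applies. Except with probability $2pe^{-\ell}$, the projections used at step $t+1$ satisfy

$$\operatorname{rank}\Pi_i\le qe^{-h_i/32}+32\ell/h_i\qquad(i\le p).\tag{5}$$

We also need the total length of the main accumulators. A regular step $\tau$ increases $\sum_j\|\tilde w_j\|^2$ by $\|\tilde a_\tau\|^2+2s_\tau\langle\tilde a_\tau,\tilde w\rangle$, where $\|\tilde w\|\le u/h_1\le1/128$. By Observation 1 and Azuma's inequality,

$$\sum_j\|\tilde w_j\|^2\le2q\tag{6}$$

except with probability $e^{-q}\le e^{-\ell}$.

Assume (5) and (6). We count the indices that violate each condition of admissibility.

*The first residual.* By (6), the fraction of indices with $\|r_{j,1}\|>u/h_1$ is at most

$$\frac{2qh_1^2}{mu^2}\le\frac{2^{21}}K=\frac14.$$

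*The intermediate residuals.* Let $i<p$, so that $h_i=g_i$. The matrix with columns $r_{j,i+1}$ has rank at most $\operatorname{rank}\Pi_i$ and squared operator norm at most $2$. Thus $\sum_j\|r_{j,i+1}\|^2\le2\operatorname{rank}\Pi_i$. The fraction of indices with $\|r_{j,i+1}\|>u/h_{i+1}$ is therefore at most

$$\frac{2h_{i+1}^2}{Kq}\Big(qe^{-g_i/32}+\frac{32\ell}{g_i}\Big)\le\frac2K\Big(e^{-g_i/64}+\frac{2^{19}}{g_i}\Big).$$

For the first term we used $h_{i+1}\le e^{g_i/128}$. For the second we used $h_{i+1}\le128\ell$ and $\ell^3=q$. Since $\sum_i1/g_i\le2^{-9}$, these fractions sum to at most $2^{12}/K<1/4$.

*The last residual.* As $h_p=128\ell$, (5) gives $\operatorname{rank}\Pi_p\le\ell^3e^{-4\ell}+1/4<1$. Hence $r_{j,p+1}=0$ for every $j$.

At least half of the indices are therefore admissible. ∎

*Proof of Theorem I.2:* Whiten at time $n$. Let $R_t$ be the matrix of reserve accumulators after step $t$. Each sign is fresh, so Lemma III.2 gives

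$$\mathbb E\|\tilde R_t\|_F^2=\sum_{\tau\le t}\|\tilde a_\tau\|^2\Pr[\tau\text{ is exceptional}]\le3pqe^{-\ell}.$$

Let $N'=\sum s_ta_t(w'_t)^T$, where the sum is over exceptional steps and $w'_t$ is the old content of the chosen reserve accumulator. The terms are martingale differences, and the accumulator is chosen uniformly. Thus

$$\mathbb E\|\tilde N'\|_F^2\le\sum_t\|\tilde a_t\|^2\,\frac{\mathbb E\|\tilde R_{t-1}\|_F^2}{m}\le\frac{3pq^2e^{-\ell}}m.$$

We have $m\epsilon^2\ge16Kqp^2$ and $\ell\ge2\ln(1/\delta)$. Markov's inequality gives

$$\Pr\big[\|\tilde N'\|>\epsilon/4\big]\le3\ell^3e^{-\ell}/K\le e^{-\ell/2}\le\delta.$$

By (4) and the same identity for the reserve, $WW^T-AA^T=N+N^T$, where $N=N'+\sum_iN^{(i)}$. With probability at least $1-\delta$, the whitened norm of this difference is at most $2(\epsilon/4+pu)=\epsilon$. This is (1). Taking $m=\lceil Kq/u^2\rceil$ gives $2m=O(qp^2/\epsilon^2)$ accumulators. ∎

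## IV. Low rank approximation and regression

### A. Projection costs

We use the head and tail decomposition of [13].

*Proof of Corollary I.3:* Put $B=B_n$ and $\Delta=WW^T-AA^T$. By (1), $\Delta=B^{1/2}EB^{1/2}$ for some $E$ with $\|E\|\le\epsilon$. Let $H$ project onto the top $\min\{2k,d\}$ left singular vectors of $A$. Write $H^\perp=I-H$ and $P^\perp=I-P$. Since $\sigma_{2k+1}(A)^2\le\lambda$, we have $\|H^\perp B\|\le2\lambda$.

Let $F=\|P^\perp A\|_F^2$. Then $F\ge k\lambda$, and $\|P^\perp HB^{1/2}\|_F^2\le F+2k\lambda\le3F$. Expand

$$P^\perp-H^\perp=HP^\perp H+HP^\perp H^\perp+H^\perp P^\perp H-H^\perp PH^\perp,$$

and multiply each term by $B^{1/2}$ on both sides. The first term then has nuclear norm at most $3F$, and the last at most $2k\lambda\le2F$. Each middle term has rank at most $2k$, and so has nuclear norm at most $\sqrt{2k}\sqrt{3F}\sqrt{2\lambda}\le\sqrt{12}\,F$.

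It follows that $|\operatorname{tr}(P^\perp\Delta)-\operatorname{tr}(H^\perp\Delta)|\le12\epsilon F$. Take $c=-\operatorname{tr}(H^\perp\Delta)$. ∎

### B. Regression from pooled labels

As in [12], we combine an embedding of constant accuracy with a second moment bound.

*Proof of Corollary I.4:* Run Algorithm 1 with $k=d$, accuracy $1/2$ and $\delta=1/20$, and require in addition that $m\ge640d/\epsilon$. Let $x^*$ be optimal and put $e=b-A^Tx^*$, so that $Ae=0$.

Let $w'_t$ be the old content of the accumulator chosen at step $t$, and let $\rho_t$ be the corresponding signed sum of entries of $e$. Then

$$f:=WS^Te=\sum_ts_t(\rho_ta_t+e_tw'_t).$$

Whiten at time $n$. Each accumulator is chosen with conditional probability at most $2/m$. Therefore $\mathbb E\rho_t^2\le2\|e\|^2/m$ and $\mathbb E\|\tilde w'_t\|^2\le2d/m$. Orthogonality of martingale differences gives $\mathbb E\|\tilde f\|^2\le8d\|e\|^2/m$.

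With probability at least $9/10$, we thus have both $WW^T\succeq AA^T/2$ and $\|\tilde f\|^2\le\epsilon\|e\|^2/4$. The normal equations read $WW^T(\hat x-x^*)=f$, so

$$\|A^T\hat x-b\|^2-\|e\|^2=\|A^T(\hat x-x^*)\|^2\le4\|\tilde f\|^2\le\epsilon\|e\|^2.\qquad∎$$

## V. Tightness of our results

*Proof of Theorem I.5:* Let $c>0$ be a small absolute constant, and put $m=\lfloor cd/\epsilon^2\rfloor$. If $m<2d$, it suffices to note that $A=I$ needs $d$ accumulators. So assume $m\ge2d$.

Let $A$ be a $d\times2m$ matrix of independent standard Gaussians. With probability at least $1/2$, $\|A\|\le3\sqrt m$. Put $b=2\lfloor d/4\rfloor\ge d/3$, and let $A',A''$ be two disjoint groups of $b$ rows. If $\|A\|\le3\sqrt m$ and $AS$ is an $(\epsilon,d)$-approximation, then

$$\|A'(SS^T-I)(A'')^T\|_F\le R:=9\epsilon m\sqrt b.\tag{7}$$

Fix $S$ with $m$ columns. Choose $U$ with $m$ orthonormal columns in $\ker S^T$, and put $G'=A'U$ and $G''=A''U$. The matrix in (7) equals $Z-G'(G'')^T$, where $Z$ depends only on $A(I-UU^T)$. Thus $Z,G',G''$ are independent. Given $Z$ and $G'$, the matrix has a density on $\mathbb R^{b^2}$ bounded by

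$$(2\pi)^{-b^2/2}\det\big(G'(G')^T\big)^{-b/2}.$$

The determinant is a product of independent $\chi^2_\nu$ variables, for $\nu=m-b+1,\dots,m$. As $b$ is even and $2b\le m/2$,

$$\mathbb E(\chi_\nu^2)^{-b/2}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-b)}\le(m/2)^{-b/2}.$$

A ball of radius $R$ in $\mathbb R^{b^2}$ has volume at most $(2\pi eR^2/b^2)^{b^2/2}$. For small $c$, the probability of (7) is therefore at most

$$\Big(\frac{2eR^2}{b^2m}\Big)^{b^2/2}\le(486ec)^{b^2/2}\le e^{-d^2/9}.$$

Since $m\le cd^2/\ln d$, there are at most $(2m)^{2m}\le e^{4cd^2}$ choices of $S$. By a union bound, with positive probability $\|A\|\le3\sqrt m$ and no choice satisfies (7). ∎

We close with two examples showing that simpler algorithms cannot give Theorem I.2.

*Old accumulators must be reused.* Let $d=k=2$. Let $a_t=\gamma^te_1$ for odd $t$ and $a_t=\gamma^te_2$ for even $t$, with $\gamma$ large. Whitened at time $t$, the norms of $a_1,\dots,a_{t-2}$ sum to $O(\gamma^{-2})$. If $a_{t-1}$ and $a_t$ share an accumulator, the whitened sketch is within $O(\gamma^{-2})$ of a rank-one matrix, so it fails on $A_t$.

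An algorithm that succeeds with probability $2/3$ on every input must therefore switch accumulators at each step with probability at least $2/3$. If it works in phases and never returns to an accumulator, it needs $\Omega(n)$ of them.

*Choosing a shortest accumulator is not enough.* Consider the rule that picks an accumulator of least whitened norm, breaking ties uniformly. Let $d=2b$, and give the rule $bs$ accumulators. Present $s$ copies of each of $e_1,\dots,e_b$. Every accumulator receives one column, and all then have the same whitened norm. Now present $e_{b+1},\dots,e_{2b}$. These go to a uniformly random set of $b$ accumulators.

Suppose that this set contains all $s$ accumulators holding some $e_i$ with $i\le b$. Then $s+1$ coordinates appear in only $s$ accumulators, and $WW^T$ is singular. For $s\le b/2$, each $i$ has probability at least $(2s)^{-s}$ of this event. By negative association of sampling without replacement, the probability that it occurs for no $i$ is at most $\exp(-b(2s)^{-s})$. This tends to zero when $s\le\ln d/(2\ln\ln d)$. So the rule can lose rank even with $\Theta(d\log d/\log\log d)$ accumulators.

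## VI. Proofs of technical lemmas

### A. Proof of Lemma II.1

We use the following consequence of Lieb's concavity theorem [18], stated in [22, Corollary 1.5]. For a fixed symmetric $H$ and a bounded random symmetric $X$,

$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\ln\mathbb Ee^X\big).\tag{8}$$

We also use the monotonicity of $\operatorname{tr}\exp$ in the semidefinite order.

For a symmetric $d\times d$ matrix $X$, let $\mathcal C(X)$ be the direct sum of its additive compounds. This classical operator acts on the exterior algebra of $\mathbb R^d$ by

$$\mathcal C(X)(x_1\wedge\dots\wedge x_r)=\sum_{i=1}^rx_1\wedge\dots\wedge Xx_i\wedge\dots\wedge x_r.$$

The map $\mathcal C$ is linear. Wedge products of orthonormal eigenvectors of $X$ diagonalize $\mathcal C(X)$, and its eigenvalues are the $2^d$ subset sums of the eigenvalues of $X$. In particular, $\operatorname{tr}e^{\mathcal C(X)}=\det(I+e^X)$. Hence

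$$\Phi(Y+X)=(1-z)^d\operatorname{tr}\exp\big(H+\mathcal C(X)\big),\qquad H=\mathcal C\Big(Y+\ln\frac z{1-z}\,I\Big).$$

For part 1, let $X=yv^T+vy^T$. It has at most one positive and at most one negative eigenvalue. The square of any subset sum of its eigenvalues is therefore at most the corresponding sum of squares. This gives $\mathcal C(X)^2\preceq\mathcal C(X^2)$, and so

$$\ln\mathbb Ee^{s\mathcal C(X)}=\ln\cosh\mathcal C(X)\preceq\tfrac12\mathcal C(X)^2\preceq\mathcal C(X^2/2).$$

By (8), $\mathbb E\Phi(Y+sX)\le\Phi(Y+X^2/2)$. Part 1 follows because $X^2/2\preceq\|y\|^2vv^T+\|v\|^2yy^T$.

For part 2, the eigenvalues of $\mathcal C(vv^T)$ lie in $[0,1]$, where $e^x\le1+2x$. Thus

$$\ln\mathbb Ee^{\mathcal C(vv^T)}\preceq\mathbb Ee^{\mathcal C(vv^T)}-I\preceq\mathcal C(2\,\mathbb E\,vv^T),$$

and (8) finishes the proof. ∎

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

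[2] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM J. Comput.*, 29(1), 1999.

[3] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Residual based sampling for online low rank approximation. In *FOCS*, 2019.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. In *STOC*, 2009.

[5] J. Bourgain, S. Dirksen, and J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. In *STOC*, 2015.

[6] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. In *SODA*, 2015.

[7] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020.

[8] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011. (Background on additive compounds.)

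[9] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[10] C. Chen, Y. Li, and Y. Sun. Online active regression. In *ICML*, 2022.

[11] S. Chenakkod, M. Dereziński, and X. Dong. Optimal oblivious subspace embeddings with near-optimal sparsity. arXiv:2411.08773, 2024.

[12] K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

[13] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[14] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

[15] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.

[16] Z. Karnin and E. Liberty. Online PCA with spectral bounds. In *COLT*, 2015.

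[17] Y. Li, H. Lin, S. Liu, A. Vakilian, and D. P. Woodruff. Learning the positions in CountSketch. arXiv:2306.06611, 2023.

[18] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 11:267–288, 1973.

[19] X. Meng and M. W. Mahoney. Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression. In *STOC*, 2013.

[20] J. Nelson and H. L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*, 2013.

[21] J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In *STOC*, 2013.

[22] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.
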